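# Logarithmic Regret of the Efficient Fair Probabilistic Multi-armed Bandit for Max-min Scheduling in Spectrum Sharing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Max-min fair spectrum sharing requires randomizing over sets of concurrent links whose success rates are unknown. The EFP-MAB algorithm of Guo, Zhang, Li and Krunz does so with one optimistic linear program per slot. Its expected regret against the optimal randomized schedule is known to be $O(\sqrt{KT\log T})$, for $K$ meta-arms and horizon $T$. We ask what it actually loses on a fixed network. For almost every environment the answer is $O(\log T)$, even when its per-slot losses add up to order $\sqrt T$. Its estimation errors cancel exactly as much variance as they create. We also find the exact effect of two natural modifications. Tightening the confidence bounds, by using the fact that a silent link earns nothing, raises the regret to order $\sqrt{T\log T}$. Using a less accurate, recency-weighted estimator makes the regret negative and of order $\sqrt T$. On the exceptional environments the regret of EFP-MAB is $O(\sqrt T)$, and this order is attained.**

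***Index Terms*—Spectrum sharing, multi-armed bandit, max-min fairness, logarithmic regret, recursive residuals.**

## I. Introduction

Interference cancellation lets several links use a band at once, but their success rates depend on which links transmit together. A scheduler must learn these rates, and it must mix several concurrent transmitting sets to treat the links fairly. Guo et al. [1] proposed the efficient fair probabilistic multi-armed bandit (EFP-MAB) algorithm for this task. They compare its worst link with the worst link of an oracle that samples independently from the optimal mixture.

In a classical bandit, regret on a fixed instance is logarithmic because the best arm is eventually identified. An optimal mixture cannot be identified in this way. Its weights vary continuously with the unknown rates, so the mixture in slot $t$ is wrong by about $t^{-1/2}$. The max-min objective has a kink at its optimum, and these errors cost order $\sqrt T$ in total. This suggests that the bound of [1] has essentially the right dependence on $T$ even for a fixed network.

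We show that it does not. A lucky success in slot $s$ helps a link once. It also raises that link's estimate, so the scheduler takes back about a $1/t$ fraction of the luck in each later slot $t$. The net weight of the luck at time $T$ is about $1+\log(s/T)$, whereas under the oracle it is $1$. Since

$$\int_0^1(1+\log x)^2\,dx=1, \tag{1}$$

the two schedulers produce throughput gaps with the same asymptotic variance. The exploration bonus is larger than these fluctuations and could overwhelm them. However, EFP-MAB gives the same bonus to every link, *including links outside the transmitting set*, and so the bonus drops out of the gaps.

### A. Contributions

(1) For every family of meta-arms and almost every environment, we prove that unmodified EFP-MAB has expected regret $O(\log T)$. The throughput gaps between its bottleneck links match those of the oracle to within $O(\log T)$ in Wasserstein distance.

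(2) We determine the regret with recency-weighted estimates up to an additive $O(\log T)$. The sample mean ties with the oracle, and noisier estimates that favor recent samples beat it.

(3) We find the exact $\sqrt{T\log T}$ coefficient for link-dependent confidence widths. In particular, pointwise tighter valid bounds can make the regret exponentially larger.

(4) Without any non-degeneracy assumption, we prove that EFP-MAB has regret $O(\sqrt T)$ on a fixed environment. A symmetric two-link network attains this order.

## II. Related Work

The model and the regret were introduced by Guo et al. Their FP-OFU algorithm has regret $O(K\sqrt T\log T)$ [2], and EFP-MAB improves this to $O(\sqrt{KT\log T})$ [1]. Agrawal and Devanur [3] analyzed sampling from an optimistic program for general concave objectives, and Harada et al. [4] studied max-min allocation of items. Their guarantees are also of square-root order.

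The closest instance-dependent result is due to Sankararaman and Slivkins [5]. For bandits with knapsacks, they show that the algorithm of [3], with its null arm pruned, has logarithmic regret against the best fixed distribution when there is one resource and a *single arm* is optimal. They give $\Omega(\sqrt T)$ lower bounds in that model when these conditions fail. Our count of exploration slots follows the spirit of their sensitivity argument. Our main theorem allows any number of bottleneck links and a properly mixed optimum, where counting such slots is not enough.

Other knapsack algorithms obtain logarithmic regret under non-degeneracy by steering their remaining budgets [6]–[8]. They compete with the value of the linear program, a stronger benchmark that even the sampling oracle misses by order $\sqrt T$ [6]. EFP-MAB does no explicit steering, and we do not claim that it meets that benchmark.

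Identity (1) is classical. It underlies recursive residuals [9] and the fact that $w_t-\int_0^t w_s\,ds/s$ is a Brownian motion whenever $w$ is [10]. Related Gaussian approximations describe plug-in randomization in clinical trials [11]. We use Lindeberg's replacement method with Gaussian smoothing, as in [12], and our recency weights are the polynomial-decay averages of [13]. The contribution here is to show that the cancellation governs an optimistic bandit algorithm to logarithmic precision, and to determine when it fails.

## III. System Model and Problem Formulation

### A. System Model

There are $N$ links and a family $\mathcal F=\{A_1,\dots,A_K\}$ of nonempty sets of links, called meta-arms, that covers all links. Playing $A_i$ reveals a reward vector in $[0,1]^N$ that vanishes outside $A_i$. This vector has mean $g_i$ and covariance $\Sigma_i$, and it is drawn independently from the same distribution at each play. Rewards of different links in one slot may be correlated.

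Let $G$ be the matrix with columns $g_i$. **Throughout, $g_{ia}<1$ for all $i,a$**, as is the case under Rayleigh fading. The environment is fixed as $T\to\infty$, and implied constants may depend on it.

### B. Problem Formulation

For a probability vector $p$ on $[K]$, let $f(p)=\min_a(Gp)_a$. Let $p^*$ maximize $f$, and put $v=f(p^*)$.

In slot $t$ the learner draws $c_t\sim p_t$ and receives the vector $r_t$. Let $X=\sum_{t\le T}r_t$, and let $X^*$ be the corresponding sum for meta-arms drawn i.i.d. from $p^*$. The regret of [1] and the per-slot regret are, respectively,

$$R_T=\min_aX^*_a-\min_aX_a,\qquad R^U_T=\sum_{t\le T}\big(v-f(p_t)\big).$$

The analysis in [1] bounds the first through the second.

Let $S$ be the support of $p^*$, and let $L=\{a:(Gp^*)_a=v\}$ be the set of bottleneck links. Call the environment **regular** if $p^*$ is unique and $|L|=|S|$. Inner products with a vector indexed by $L$ use only the coordinates in $L$.

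**Lemma 1.** *(a) For every $\mathcal F$, Lebesgue-almost every choice of the means $g_{ia}\in(0,1)$, $a\in A_i$, is regular.*

*(b) In a regular environment there is a unique probability vector $q$ on $L$ with $q\cdot g_i=v$ for all $i\in S$, and it is strictly positive. The map $d\mapsto(Gd)_L$ is a bijection from the zero-sum vectors supported on $S$ onto $V=\{x\in\mathbb R^L:q\cdot x=0\}$.*

The proof is in Section VII-A. Define $\Pi x=x_L-(q\cdot x)\mathbf 1\in V$. Thus $\Pi X$ records the throughput gaps between bottleneck links. Under the oracle, these gaps have two sources, random selection and random rewards, with per-slot covariances

$$M=\sum_{i\in S}p_i^*(\Pi g_i)(\Pi g_i)^\top,\qquad B=\sum_{i\in S}p_i^*\,\Pi\Sigma_i\Pi^\top .$$

By Lemma 1(b), $M$ is positive definite on $V$. For a covariance matrix $Q$, write

$$J(Q)=\mathbb E\max_{a\in L}\gamma_a,\qquad \gamma\sim\mathsf N(0,Q).$$

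Since $q>0$, we have $J(B)>0$ whenever $B\ne0$. This holds, for example, if $|L|\ge2$ and scheduled links have independent Bernoulli rewards with means in $(0,1)$.

## IV. Regret of EFP-MAB and Its Variants

Algorithm 1 has two parameters: a number $\alpha\ge1$ and continuous width functions $W_{ia}:[0,1]\times[0,\infty)\to[0,\infty)$. **The choice $\alpha=1$, $W\equiv1$ is the max-min version of EFP-MAB in [1].**

---

**Algorithm 1** EFP-MAB with recency parameter $\alpha$ and widths $W$

Let $n_{t,i}$ and $\hat g_{t,i}$ be the play count and estimate of $A_i$ before slot $t$. Both start at zero. For $t=1,\dots,T$:

1. Set $b_{t,i}=\sqrt{2\alpha\log T/(n_{t,i}+1)}$.
2. Form the matrix $\bar G_t$ with entries $\bar g_{t,ia}=\min\{\hat g_{t,ia}+W_{ia}(\hat g_{t,ia},b_{t,i})\,b_{t,i},\,1\}$.
3. Find an optimal vertex $(p_t,U_t)$ of $\max\{U:\bar G_tp\ge U\mathbf 1,\ p\ge0,\ \mathbf 1\cdot p=1\}$.
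4. Draw $c_t\sim p_t$ and observe $r_t$. If this is the $n$-th play of $i=c_t$, update $\hat g_i\leftarrow\hat g_i+\frac{\alpha}{n+\alpha-1}(r_t-\hat g_i)$.

---

Ties may be broken arbitrarily. Requiring a vertex is no restriction for statements about $X$ or $\mathbb E[R_T]$. Any optimizer is a mixture of optimal vertices, and drawing the vertex first leaves the law of the plays unchanged.

Call $W$ **valid** if, with probability $1-O(T^{-2})$, we have $\bar G_t\ge G$ entrywise for all $t\le T$. Section VII-B shows that both $W\equiv1$ and the **masked** widths $W_{ia}=\mathbb I(a\in A_i)$ are valid.

### A. Performance Analysis of the Original Algorithm

**Theorem 1.** *In every regular environment, EFP-MAB satisfies*

$$|\mathbb E[R_T]|=O(\log T),\qquad\text{whereas}\qquad \mathbb E[R_T^U]=\big(2J(B)+o(1)\big)\sqrt T .$$

*Moreover, $|\mathbb E\phi(\Pi X)-\mathbb E\phi(\Pi X^*)|=O(\log T)$ uniformly over all 1-Lipschitz functions $\phi:V\to\mathbb R$.*

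*Remark 1:* When $B\neq0$, no argument that bounds $R_T$ by $R_T^U$ can get below $\sqrt T$. The order $\log T$ cannot be improved in general, since it is attained whenever $|S|=1<K$. Section VII-C proves the theorem and this claim.

### B. Performance Analysis under Recency-Weighted Estimates

**Theorem 2.** *Let the environment be regular. Let $W$ be valid, with $W_{ia}\equiv1$ for $i\in S$ and $a\in L$. Then for every $\alpha\ge1$,*

$$\mathbb E[R_T]=\Big[J\Big(M+\frac{B}{2\alpha-1}\Big)-J(M+B)\Big]\sqrt T+O(\log T),$$

$$\mathbb E[R_T^U]=\Big(\frac{2\alpha}{\sqrt{2\alpha-1}}\,J(B)+o(1)\Big)\sqrt T .$$

*The coefficient in square brackets is strictly negative if $\alpha>1$ and $B\ne0$.*

*Remark 2:* Moving from $\alpha=1$ to $\alpha>1$ makes the per-slot regret worse and the regret better. The learner then overtakes the oracle, still with one linear program per slot. The proof is in Section VII-C.

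### C. Performance Analysis under Link-Dependent Widths

The total optimism granted to a bottleneck link $a$ is measured by

$$\beta_a=\sum_{i\in S}\sqrt{p_i^*}\;W_{ia}(g_{ia},0).$$

**Theorem 3.** *In every regular environment, for every valid $W$ and every $\alpha\ge1$,*

$$\lim_{T\to\infty}\frac{\mathbb E[R_T]}{\sqrt{T\log T}}=2\sqrt{2\alpha}\,\Big(\max_{a\in L}\beta_a-q\cdot\beta\Big).$$

*The limit is positive unless $\beta$ is constant on $L$.*

**Corollary 1.** *Use the masked widths and $\alpha=1$. For almost every choice of means, $|\mathbb E[R_T]|=O(\log T)$ if every meta-arm in $S$ contains all of $L$. Otherwise $\mathbb E[R_T]=\Theta(\sqrt{T\log T})$.*

*Remark 3:* Masking only replaces an upper bound by a value known to be exact. Its effect is that some links are overrated more than others and are persistently underserved. The proof in [1] needs only $0\le\bar g_{t,ia}-g_{ia}\le2b_{t,i}$ on its clean event, so it covers both versions. Its dependence on $T$ is therefore sharp for the masked version, even on a fixed network. The proofs are in Section VII-D.

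### D. Performance Analysis without Regularity

**Theorem 4.** *In every environment, EFP-MAB satisfies $|\mathbb E[R_T]|=O(\sqrt T)$. There is a two-link environment in which $\mathbb E[R_T]=\Theta(\sqrt T)$.*

*Remark 4:* Thus "almost every" cannot be replaced by "every" in the logarithmic bound. The proof is in Section VII-E.

## V. A Worked Example

Take two links that transmit separately, with Bernoulli success rates $0.2$ and $0.8$. Then $p^*=q=(0.8,0.2)$ and $v=0.16$. Selection noise and reward noise each contribute variance $0.16$ per slot to the difference of the two throughputs. For two links, $J$ is the standard deviation of this difference divided by $\sqrt{2\pi}$.

The theorems give the following leading terms. They are computed from the formulas, not simulated.

| Algorithm | $\mathbb E[R_T]$ |
|---|---|
| EFP-MAB with masked widths | $0.253\sqrt{T\log T}$ |
| EFP-MAB | $O(\log T)$ |
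| EFP-MAB with $\alpha=2$ | $-0.041\sqrt T$ |

Per-slot regret ranks the last two in the opposite order: it is $0.319\sqrt T$ for EFP-MAB and $0.369\sqrt T$ for $\alpha=2$.

## VI. Conclusion and Future Work

On almost every network, EFP-MAB matches the optimal randomized schedule up to a logarithmic term. Two features of its design are responsible: the bonus is common to all links, and the estimate is the sample mean. We determined the leading effect of changing either one.

Our constants are not uniform near non-regular environments, and we have not determined the sign or coefficient of the logarithmic term for a mixed optimum. Both questions remain open.

## VII. Appendix

We take $T$ large. Constants $C$ may depend on the environment, $\alpha$ and $W$, but not on $t$, $T$ or the tie-breaking. The Euclidean norm is $|\cdot|$, and $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$. The symbol $O_1(x)$ denotes a random term whose expected norm is at most $Cx$. We write $\mathbb E_t$ for expectation given $p_t$ and everything before the draw of $c_t$.

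### A. Proof of Lemma 1

(a) Here $v>0$. The substitution $x=p/v$ identifies the maximizers of $f$ with the solutions of $\min\{\mathbf 1\cdot x:Gx\ge\mathbf 1,\ x\ge0\}$.

For each pair $(L,S)$ of equal size such that $\det G_{LS}$ is not identically zero, consider these rational functions of the free entries of $G$:

$$G_{aS}G_{LS}^{-1}\mathbf 1-1\ \ (a\notin L),\qquad \mathbf 1^\top G_{LS}^{-1}G_{Lj}-1\ \ (j\notin S),\qquad(\mathbf 1^\top G_{LS}^{-1})_a\ \ (a\in L).$$

None is identically zero. Indeed, set the entries along one nonzero term of $\det G_{LS}$ to $1$ and all other entries of $G$ to $0$. The values are then $-1$, $-1$ and $1$. Hence, outside a null set, none of these functions vanishes.

Take an optimal vertex $x$ with support $S$. It has a set $L$ of $|S|$ tight rows with $G_{LS}$ invertible. The first family shows that no other row is tight. By complementary slackness, the dual optimum is $\mathbf 1^\top G_{LS}^{-1}$ on $L$ and zero elsewhere. The other two families then force every primal optimum to be supported on $S$ and tight on $L$. So $x$ is the unique optimum.

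(b) The minimax theorem and complementary slackness give a vector $q$ as stated, apart from uniqueness and positivity. The map $d\mapsto(Gd)_L$ takes values in $V$.

If $d\neq0$ and $(Gd)_L\ge0$, then $p^*+\epsilon d$ is a second optimum for small $\epsilon>0$, which is impossible. So the map is injective, and it is bijective because both spaces have dimension $|S|-1$. Its image determines $q$. If $q_a=0$, the $a$-th unit vector would lie in the image, which we have just excluded. ∎

### B. Preliminary Estimates

**Weights.** Put $\Omega_0=0$, $\Omega_n=\Gamma(n+\alpha)/\Gamma(n)$ and $\omega_n=\Omega_n-\Omega_{n-1}$. The $\omega_n$ are nondecreasing, and

$$\frac{\omega_n}{\Omega_n}=\frac{\alpha}{n+\alpha-1},\qquad \omega_n=\alpha n^{\alpha-1}\big(1+O(1/n)\big),\qquad\sum_{s\le n}\frac{\omega_s^2}{\omega_n^2}=\frac n{2\alpha-1}+O(1). \tag{2}$$

Draw the i.i.d. rewards of each meta-arm in advance. After $n\ge1$ plays, the estimation error $e_i(n)$ is the average of the first $n$ centered rewards with weights $\omega_s/\Omega_n$. The squares of these weights sum to at most $\omega_n/\Omega_n\le\alpha/n$. Write $e_{t,i}=\hat g_{t,i}-g_i=e_i(n_{t,i})$.

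By Hoeffding's inequality, a given coordinate of $e_i(n)$ exceeds $\sqrt{2\alpha\log T/(n+1)}$ in absolute value with probability at most $2T^{-4n/(n+1)}$. This is at most $2T^{-3}$ for $n\ge3$, and for $n\le2$ the radius exceeds $1$. A union bound shows that $W\equiv1$ and the masked widths are valid.

**Fresh meta-arms.** Fix a small $\eta\in(0,1-\max g_{ia})$, and let $c_0=1+\max_{i,a}\max_{[0,1]^2}W_{ia}$. Call $i$ *fresh* in slot $t$ if $c_0b_{t,i}>\eta/2$. Let $\pi_t$ be the mass that $p_t$ puts on fresh meta-arms.

Fresh meta-arms are played at most $H=K\lceil8\alpha c_0^2\eta^{-2}\log T\rceil$ times in total. Hence $\mathbb E_t\sum_{s\ge t}\pi_s\le H$, and

$$\mathbb E\Big(\sum_t\pi_t\Big)^2\le2\,\mathbb E\sum_t\pi_t\,\mathbb E_t\sum_{s\ge t}\pi_s\le2H^2. \tag{3}$$

**The clean event.** Let $\xi$ be the event that, for all $t\le T$ and all $i,a$,

$$|e_{t,ia}|\le b_{t,i},\qquad\bar g_{t,ia}\ge g_{ia},$$

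$$\Big|n_{t,i}-\sum_{s<t}p_{s,i}\Big|\le\sqrt{2t\log T},\qquad\sum_{s\le t}\pi_s\le H+\sqrt{2t\log T}.$$

The Hoeffding bound above, validity, and the Azuma–Hoeffding inequality give $\Pr(\xi^c)\le CT^{-2}$. Put $\delta_{t,i}=\max_a|\bar g_{t,ia}-g_{ia}|$. On $\xi$ we have $\delta_{t,i}\le\min\{1,c_0b_{t,i}\}$.

From here through Section VII-D, the environment is regular. Call slot $t$ *good* if $\bar G_t\ge G$ and $\sum_ip_{t,i}\delta_{t,i}\le\eta$, and *bad* otherwise. Let $Z$ be the number of bad slots. Define

$$u_t=\sum_{i\in S}p_{t,i}e_{t,i},\qquad z_{t,a}=\sum_{i\in S}p_{t,i}W_{ia}(\hat g_{t,ia},b_{t,i})\,b_{t,i},\qquad\bar e_t=\max_{i\in S}|e_{t,i}|.$$

**Lemma 2.** *For small enough $\eta$, the following hold.*

*(a) In a good slot, $p_t$ has support $S$, $(Gp_t)_a>v+\eta$ for $a\notin L$, and*

$$(Gp_t)_L=v\mathbf 1-\Pi(u_t+z_t),\qquad|p_t-p^*|\le C\,|\Pi(u_t+z_t)|. \tag{4}$$

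*(b) $\|Z\|_2\le C\log T$.*

*(c) There is $t_0=\Theta(\log T)$ such that, for $t>t_0$, we have $n_{t,i}\ge p_i^*t/4$ on $\xi$ for all $i\in S$, and $\|\bar e_t\|_2\le C/\sqrt t$.*

*Proof:* (a) In a good slot, $v\le U_t\le f(p_t)+\eta\le v+\eta$. By compactness and uniqueness of $p^*$, small $\eta$ forces $p_t$ to be close to $p^*$. We may therefore arrange that $p_{t,i}\ge p_i^*/2$ on $S$, and that $(Gp_t)_a$ and $(Gp^*)_a$ both exceed $v+\eta$ for $a\notin L$. Also $\delta_{t,i}\le2\eta/p_i^*$ on $S$, so for small $\eta$ no entry of these columns is clipped at $1$.

A vertex of the linear program has at least $K$ tight inequalities. The only candidates are the $K-|S|$ sign constraints outside $S$ and the $|L|$ link constraints in $L$. Since $|L|=|S|$, all of them are tight.

Thus $p_t$ has support $S$, and $0=\Pi\bar G_tp_t=\Pi(Gp_t+u_t+z_t)$. Together with $q\cdot Gp_t=v$, this gives the identity in (4). Lemma 1(b) gives the inequality.

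(b) On $\xi$, a bad slot has $\pi_t>\eta/2$. Hence $Z\le(2/\eta)\sum_t\pi_t+T\,\mathbb I(\xi^c)$, and (3) applies.

(c) On $\xi$, the number of bad slots up to $t$ is at most

$$(2/\eta)\big(H+\sqrt{2t\log T}\big). \tag{5}$$

Therefore $n_{t,i}\ge p_i^*t/2-C(\log T+\sqrt{t\log T})$, which proves the first claim.

The sequence $\Omega_ne_i(n)$ is a martingale. Doob's inequality gives $\mathbb E\max_{n\le t}|\Omega_ne_i(n)|^2\le C\Omega_t^2/t$. For $p_i^*t/4\le n\le t$ we have $\Omega_n\ge\Omega_t/C$. This bounds $\mathbb E[\bar e_t^2\,\mathbb I(\xi)]$ by $C/t$, and $\xi^c$ contributes at most $CT^{-2}$. ∎

**Lemma 3.** $\mathbb E[R_T]=\mathbb E\min_{a\in L}(\Pi X^*)_a-\mathbb E\min_{a\in L}(\Pi X)_a+O(\log T)$.

*Proof:* For $a\notin L$, Lemma 2(a) shows that $X_a-q\cdot X$ is at least $\eta T-2Z$ plus a martingale sum with bounded increments. By Chebyshev's inequality, it is negative with probability at most $C/T$. Since $\min_LX\le q\cdot X$ and $0\le X\le T$, we get $\mathbb E\min_aX_a=\mathbb E\min_LX+O(1)$. The same argument applies to $X^*$.

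Now $\min_LX=q\cdot X+\min_L\Pi X$. Finally, $\mathbb E[q\cdot X]=Tv+O(\mathbb EZ)$ and $\mathbb E[q\cdot X^*]=Tv$. ∎

### C. Proof of Theorems 1 and 2

Assume the hypotheses of Theorem 2. Then $z_t$ is constant on $L$, so $\Pi z_t=0$. By (4),

$$|p_t-p^*|\le C\bar e_t+2\,\mathbb I(t\text{ is bad}). \tag{6}$$

Sum (6), use Lemma 2, and add the martingale $n_{t,i}-\sum_{s<t}p_{s,i}$. This gives

$$\|n_{t,i}-tp_i^*\|_2\le C(\sqrt t+\log T). \tag{7}$$

**Step 1: Pooling the estimates.** Let $\varepsilon_t=(r_t-g_{c_t})\,\mathbb I(c_t\in S)$. Apply the update rule to this single sequence, obtaining

$$y_1=0,\qquad y_{t+1}=\frac1{\Omega_t}\sum_{s\le t}\omega_s\varepsilon_s .$$

We claim that

$$\mathbb E\Big|\sum_{t\le T}(u_t-y_t)\Big|\le C\log T,\qquad\sum_{t\le T}\mathbb E|u_t-y_t|\le C\log^2T. \tag{8}$$

Put $\tau_t=t+\alpha-2$, $\ \tilde e_t=e_{t,c_t}\mathbb I(c_t\in S)$ and $Y_t=\sum_{i\in S}(n_{t,i}+\alpha-1)e_{t,i}$. The update rule gives the exact identities

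$$Y_{t+1}-Y_t=\alpha\varepsilon_t-(\alpha-1)\tilde e_t,\qquad\tau_{t+1}y_{t+1}-\tau_ty_t=\alpha\varepsilon_t-(\alpha-1)y_t. \tag{9}$$

Let $F_t=\sum_{s<t}(\tilde e_s-y_s)$. Then (9) gives $Y_t-Y_1-\tau_ty_t=-(\alpha-1)F_t$. For $t>t_0$, set $\rho_t=u_t-(Y_t-Y_1)/\tau_t$. It follows that

$$u_t-y_t=\rho_t-\frac{\alpha-1}{\tau_t}F_t,\qquad F_{t+1}=\frac{t-1}{\tau_t}F_t+(\tilde e_t-u_t)+\rho_t. \tag{10}$$

Apart from a term of size $C/t$, the vector $\rho_t$ is a sum of products of two small errors:

$$\rho_t=\sum_{i\in S}\Big(p_{t,i}-\frac{n_{t,i}+\alpha-1}{\tau_t}\Big)e_{t,i}+\frac{Y_1}{\tau_t}.$$

By (6), (7), Lemma 2(c) and the Cauchy–Schwarz inequality,

$$\mathbb E|\rho_t|\le C\big(\Pr(t\text{ is bad})+t^{-1}+t^{-3/2}\log T\big).$$

Hence $\sum_{t>t_0}\mathbb E|\rho_t|\le C\log T$.

For $t>t_0$, the terms $\tilde e_t-u_t$ are martingale differences with second moments at most $C/t$. Any sum of them with deterministic weights in $[0,1]$ is therefore $O_1(\sqrt{\log T})$. The factors $(t-1)/\tau_t$ lie in $[0,1]$, and $|F_t|\le C\log T$ for $t\le t_0+1$.

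Unrolling (10) now gives $\mathbb E|F_t|\le C\log T$ for all $t\le T+1$. The first part of (8) follows from $\sum_t(u_t-y_t)=F_{T+1}-\sum_t(\tilde e_t-u_t)$. The second follows from the first identity in (10).

**Step 2: The cancellation.** In a good slot, (4) gives $\Pi r_t=\Pi(g_{c_t}-Gp_t+\varepsilon_t-u_t)$. In bad slots both sides are bounded. By (8) and Lemma 2(b),

$$\Pi X=\sum_{t\le T}d_t+O_1(\log T),\qquad d_t=\Pi(g_{c_t}-Gp_t+k_t\varepsilon_t), \tag{11}$$

where $k_t=1-\omega_t\sum_{j=t}^{T-1}\Omega_j^{-1}$ is the coefficient of $\varepsilon_t$ in $\sum_{s\le T}(\varepsilon_s-y_s)$.

For $\alpha=1$ we have $k_t=1-h_t$, where $h_t=\sum_{j=t}^{T-1}1/j$. Exchanging sums gives

$$\sum_th_t=T-1,\qquad\sum_th_t^2=\sum_{j,j'<T}\frac1{\max(j,j')}=2(T-1)-h_1.$$

Thus $\sum_tk_t^2=T-h_1$, which is the discrete form of (1).

For $\alpha>1$, summing the second identity in (9) gives $k_t=(\alpha\omega_t/\omega_T-1)/(\alpha-1)$. By (2),

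$$\sum_tk_t^2=\frac{T}{(\alpha-1)^2}\Big(\frac{\alpha^2}{2\alpha-1}-2+1\Big)+O(1).$$

In both cases, with $\ell_t=1+\log(T/t)$,

$$\sum_tk_t^2=\frac T{2\alpha-1}+O(\log T),\qquad|k_t|\le C\ell_t. \tag{12}$$

**Step 3: Gaussian replacement.** If $V=\{0\}$, the comparisons below are trivial, so assume otherwise. The $d_t$ are martingale differences in $V$ with $|d_t|\le C\ell_t$. Their two parts are conditionally uncorrelated, because $\varepsilon_t$ is centered given $c_t$. The covariance of each part is Lipschitz in $p_t$. Therefore

$$\big\|\mathbb E_t[d_td_t^\top]-(M+k_t^2B)\big\|\le C\ell_t^2\,|p_t-p^*|.$$

Take Gaussian vectors $\gamma_0\sim\mathsf N(0,M)$ and $\gamma_t\sim\mathsf N(0,M+k_t^2B)$, independent of each other and of the run. For a 1-Lipschitz $\phi$ on $V$, define

$$\phi_t(x)=\mathbb E\,\phi\Big(x+\gamma_0+\sum_{t<s\le T}\gamma_s\Big).$$

The smoothing covariance dominates $(T-t+1)M$, and $M$ is positive definite on $V$. Put one derivative on $\phi$ and the others on the Gaussian density. This bounds the second derivatives of $\phi_t$ by $C(T-t+1)^{-1/2}$ and its third derivatives by $C(T-t+1)^{-1}$.

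With $D_t=\sum_{s\le t}d_s$, we have the telescoping sum

$$\mathbb E\phi_T(D_T)-\phi_0(0)=\sum_{t\le T}\mathbb E\big[\phi_t(D_{t-1}+d_t)-\phi_t(D_{t-1}+\gamma_t)\big].$$

Expand each term around $D_{t-1}$. The linear terms have mean zero, so the absolute value of the sum is at most

$$C\sum_t\frac{\ell_t^2\,\mathbb E|p_t-p^*|}{\sqrt{T-t+1}}+C\sum_t\frac{\ell_t^3}{T-t+1}.$$

Splitting at $T/2$ shows that the second sum is $O(\log T)$. In the first sum, $\ell_t^2/\sqrt{T-t+1}\le C$. Hence, by (6), the slots $t\le t_0$ and the bad slots contribute $O(\log T)$. The rest contributes at most $C\sum_t\ell_t^2/\sqrt{t(T-t+1)}=O(1)$.

Removing $\gamma_0$ costs $O(1)$. The sum $\sum_{t\ge1}\gamma_t$ has the law of $\sqrt T\gamma_M+(\sum_tk_t^2)^{1/2}\gamma_B$, for independent $\gamma_M\sim\mathsf N(0,M)$ and $\gamma_B\sim\mathsf N(0,B)$. By (11) and (12), uniformly in $\phi$,

$$\mathbb E\phi(\Pi X)=\mathbb E\phi\Big(\sqrt T\Big(\gamma_M+\frac{\gamma_B}{\sqrt{2\alpha-1}}\Big)\Big)+O(\log T). \tag{13}$$

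The same replacement, with $p_t=p^*$ and $k_t=1$, gives

$$\mathbb E\phi(\Pi X^*)=\mathbb E\phi\big(\sqrt T(\gamma_M+\gamma_B)\big)+O(\log T). \tag{14}$$

For $\alpha=1$ the two Gaussian laws coincide, which proves the last assertion of Theorem 1. Taking $\phi=\min$ and using Lemma 3 and Gaussian symmetry proves the statements about $\mathbb E[R_T]$ in both theorems.

For the strict sign, let $\gamma\sim\mathsf N(0,M+\frac{B}{2\alpha-1})$, and let $\gamma'\sim\mathsf N(0,\frac{2\alpha-2}{2\alpha-1}B)$ be independent of it. If $a$ is the index of the largest coordinate of $\gamma$, then $\max(\gamma+\gamma')\ge\gamma_a+\gamma'_a$, and $\mathbb E\gamma'_a=0$.

If $\alpha>1$ and $B\ne0$, then $\gamma'$ is almost surely a nonconstant vector. The inequality is strict when $\gamma$ is near $-\gamma'/2$. That event has positive probability, because $\gamma$ has full support in $V$. Hence $J(M+B)>J(M+\frac{B}{2\alpha-1})$.

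**Step 4: Per-slot regret.** In a good slot, Lemma 2(a) gives $v-f(p_t)=\max_L\Pi u_t$. By (8),

$$\mathbb E[R_T^U]=\sum_t\mathbb E\max_L\Pi y_t+O(\log^2T).$$

Fix $\theta\in(0,1]$ and let $t=\lceil\theta T\rceil$. Then $\sqrt t\,\Pi y_t$ is a martingale sum with increments $O(T^{-1/2})$. By (2) and (6), the sum of its conditional covariances converges in mean to $\alpha^2B/(2\alpha-1)$.

These two conditions imply convergence to the centered Gaussian with that covariance, by the martingale central limit theorem [14, Ch. 3]. Second moments are bounded, so

$$\sqrt t\;\mathbb E\max_L\Pi y_t\to\frac{\alpha J(B)}{\sqrt{2\alpha-1}}.$$

Since $\mathbb E|y_t|\le C/\sqrt t$ for all $t$, dominated convergence in $\theta$ and $\int_0^1\theta^{-1/2}d\theta=2$ finish the proof. ∎

*Proof of the claim in Remark 1:* Let $S=\{i\}$ and $L=\{a\}$. Uniqueness of $p^*$ gives $g_{ja}<v$ for $j\ne i$. The proof of Lemma 3 gives

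$$\mathbb E[R_T]=\sum_{j\ne i}(v-g_{ja})\,\mathbb E\,n_{T+1,j}+O(1).$$

By Lemma 2(b), a good slot exists with probability tending to one. In that slot $U_t\le v+\eta<1$, so no column of $\bar G_t$ equals $\mathbf 1$. Hence $n_{t,j}+1>2\log T$ for every $j$. ∎

### D. Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3:* Each of $\Pi X^*$, $\sum_t(r_t-Gp_t)$ and $\sum_t|u_t|$ is $O_1(\sqrt T)$. So is the contribution to $\sum_t\Pi Gp_t$ of the first $\sqrt T$ slots, the bad slots and the event $\xi^c$. By (4),

$$\Pi X=-\mathbb I(\xi)\sum_{t>\sqrt T,\ t\text{ good}}\Pi z_t+O_1(\sqrt T).$$

Work on $\xi$, with $t>t_0$ and $i\in S$. By Lemma 2(c), each of $b_{t,i}$, $|e_{t,i}|$ and $\delta_{t,i}$ is at most $C\sqrt{\log T/t}$. In good slots $u_t+z_t=(\bar G_t-G)p_t$, so (4) gives the same bound for $|p_t-p^*|$. With (5), this yields $|n_{t,i}-tp_i^*|\le C\sqrt{t\log T}$.

By continuity of $W$, uniformly on $\xi$ and over good slots $t>\sqrt T$,

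$$z_{t,a}=(\beta_a+o(1))\sqrt{2\alpha\log T/t}.$$

Now sum over $t$. We have $\sum_{\sqrt T<t\le T}t^{-1/2}\sim2\sqrt T$, and omitting the bad slots changes the sum of the right-hand sides by at most $CZ$. Therefore

$$\frac{\Pi X}{\sqrt{T\log T}}\to-2\sqrt{2\alpha}\,\big(\beta-(q\cdot\beta)\mathbf 1\big)\quad\text{in mean}.$$

Lemma 3 gives the limit. The positivity claim follows from $q>0$. ∎

*Proof of Corollary 1:* By Lemma 1(a), assume regularity. If $L\subseteq A_i$ for all $i\in S$, apply Theorem 2.

Otherwise some $i\in S$ omits a link $a\in L$. It contains a link $a'\in L$, because $q\cdot g_i=v>0$. With $x=G_{LS}^{-1}\mathbf 1=p_S^*/v$,

$$\beta_{a'}-\beta_a=\sqrt v\sum_{j\in S}\sigma_j\sqrt{x_j},\qquad\sigma_j=\mathbb I(a'\in A_j)-\mathbb I(a\in A_j),\qquad\sigma_i=1.$$

Multiplying column $i$ by $\lambda>0$ divides $x_i$ by $\lambda$ and fixes the other $x_j$. The sum therefore vanishes for at most one $\lambda$. By Fubini's theorem in polar coordinates for that column, it vanishes only on a null set. There are finitely many choices of $(S,L,i,a,a')$, so Theorem 3 completes the proof. ∎

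### E. Proof of Theorem 4

**Upper bound.** Here $\alpha=1$, $W\equiv1$ and $c_0=2$. Hoffman's theorem [15] bounds the distance to a nonempty polyhedron by a constant times the largest constraint violation. So there is $\kappa$ such that every $p_t$ has an optimal $p'$ with $\|p_t-p'\|_1\le\kappa(v-f(p_t))$. Choose $\eta\le1/\kappa$ in the definition of freshness.

Work on $\xi$, where non-fresh columns are not clipped. Put $\theta_i=b_{t,i}-\max_a|e_{t,ia}|\in[0,\eta/4]$ for those columns, and $\theta_i=0$ for fresh ones. Then

$$g_{ia}+\theta_i\le\bar g_{t,ia}\le g_{ia}+\theta_i+2|e_{t,i}|+\mathbb I(i\text{ is fresh}).$$

Comparing $p_t$ with $p'$ in the optimistic program gives

$$v+\theta\cdot p'\le U_t\le f(p_t)+\theta\cdot p_t+2\sum_ip_{t,i}|e_{t,i}|+\pi_t.$$

Since $|\theta\cdot(p_t-p')|\le(v-f(p_t))/4$, we obtain

$$v-f(p_t)\le3\sum_ip_{t,i}|e_{t,i}|+2\pi_t.$$

Moreover,

$$\mathbb E\sum_{t,i}p_{t,i}|e_{t,i}|=\mathbb E\sum_t|e_{t,c_t}|\le\sum_i\sum_{n<T}\mathbb E|e_i(n)|=O(\sqrt T).$$

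With (3), this proves $\mathbb E[R_T^U]=O(\sqrt T)$. Since $X=\sum_tGp_t+O_1(\sqrt T)$,

$$Tv-O(\sqrt T)\le\mathbb E\min_aX_a\le\min_a\mathbb EX_a\le Tv.$$

The same bounds hold for $X^*$, which proves the upper bound.

**Lower bound.** Let $A_1=\{1\}$, $A_2=\{2\}$ and $A_3=\{1,2\}$. Rewards are independent Bernoulli variables, with mean $0.9$ for a link transmitting alone and $0.8$ for each link in $A_3$.

Put $s_t=p_{t,1}+p_{t,2}$. The average of the two mean rewards in slot $t$ is $0.8-0.35s_t$. Hence $p^*=(0,0,1)$ and

$$\mathbb E\min_aX_a\le0.8T-0.35\sum_t\mathbb Es_t. \tag{15}$$

The bound on $\mathbb E[R^U_T]$ also gives $\sum_t\mathbb Es_t=O(\sqrt T)$.

Let $\Delta(n)$ be the absolute difference of the two empirical means of $A_3$ after $n$ plays. Then $\mathbb E\Delta(n)^2=0.32/n$. The central limit theorem gives $\sqrt n\,\mathbb E\Delta(n)\to\mu=0.8/\sqrt\pi$. Thus

$$\mathbb E\min_aX_a^*=0.8T-(\mu/2+o(1))\sqrt T. \tag{16}$$

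Work on $\xi$, in a slot with $n_{t,3}\ge H$. Both upper confidence bounds of $A_3$ are below $0.9$, since $\eta<0.1$, and they differ by $\Delta=\Delta(n_{t,3})$. By symmetry, suppose that link 1 has the smaller one.

If $p_{t,3}>0$, link 1 cannot be the unique minimizer of $\bar G_tp_t$. Otherwise, moving a little mass from $A_3$ to $A_1$ would increase the objective. Therefore

$$0\le(\bar G_tp_t)_1-(\bar G_tp_t)_2\le s_t-(1-s_t)\Delta.$$

This gives $s_t\ge\Delta/(1+\Delta)\ge\Delta-\Delta^2$, which also holds if $p_{t,3}=0$.

By Markov's inequality, the event $\xi'=\xi\cap\{n_{T+1,3}>T-T^{3/4}\}$ has probability tending to one. On $\xi'$, every integer $n\le T-T^{3/4}$ occurs as $n_{t,3}$ in some slot. Hence

$$\sum_ts_t\ge\mathbb I(\xi')\sum_{H\le n\le T-T^{3/4}}\big(\Delta(n)-\Delta(n)^2\big).$$

The squared terms have total mean $O(\log T)$. Since $\|\sum_{n\le T}\Delta(n)\|_2=O(\sqrt T)$, removing the indicator costs $o(\sqrt T)$ in expectation. So $\sum_t\mathbb Es_t\ge(2\mu-o(1))\sqrt T$.

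Combining this with (15) and (16) gives $\mathbb E[R_T]\ge(0.2\mu-o(1))\sqrt T$. ∎
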